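\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dW}[1]{d_{\mathrm{W},#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\me}{m^{(\eps)}}
\newcommand{\BG}{\mathcal{P}_f^{\mathcal{BG}(\Lambda)}(X)}
\newcommand{\Ph}{\Phi_{\Lambda,D,\eps}}

\title{A Short Proof of the Stability of the Wasserstein Transform}
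\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jin, M\'emoli, Smith and Wan that the Wasserstein Transform (WT) is stable under perturbations of the data. Their estimate for local truncations is obtained, with the same hypotheses and the same constant, from a single chain of three inequalities. The point is to use only \emph{non-negative} test functions, for which the error caused by renormalization has a favorable sign and can be dropped. The same chain yields their stability theorems for Lipschitz kernels and for mean shift. One Gaussian coupling then yields their theorems for the Gaussian Transform (GT), in a stronger form: the explicit dependence on the dimension and the bounded density assumption are removed, and the $\ell^\infty$-Wasserstein distance is replaced by the $\ell^1$-Wasserstein distance.
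\end{abstract}

\tableofcontents

\section{Introduction}

A method for denoising data is only useful if a small error in its input causes a small error in its output. This property is in doubt for any method which looks at the data through a window with a sharp edge, since an arbitrarily small displacement can carry a point out of the window.

The \emph{Wasserstein Transform} (WT) of \citet{MSW} and \citet{JMSW} is such a method. The data is a probability measure $\alpha$ on a compact metric space $X$. Each point $x$ receives the normalized restriction $\me_\alpha(x)$ of $\alpha$ to the $\eps$-ball around $x$, called its \emph{local truncation}, and two points are compared through the optimal cost of transporting one local truncation to the other. The central stability theorem of those papers says that if $\alpha$ and $\beta$ satisfy a Bishop-Gromov growth condition, then
\begin{equation}\label{eq:main}
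\sup_{x\in X}\dW{1}\big(\me_\alpha(x),\me_\beta(x)\big)\le(1+2\eps)\,\Ph\Big(\sqrt{\dW{1}(\alpha,\beta)}\Big),
\end{equation}
where $\Ph$ is an explicit modulus of continuity. It is accompanied in \citet[Section 4.5]{JMSW} by stability theorems for Lipschitz kernels, for mean shift (MS), and for the \emph{Gaussian Transform} (GT) of \citet{JMW}.

We prove \eqref{eq:main} and all of these companions by one argument. There are two obstacles in \eqref{eq:main}: the indicator function of a ball is discontinuous, and the two restrictions are divided by different masses. Both disappear once the test function $f$ in the dual formula for $\dW{1}$ is chosen to be non-negative. The integral of $f$ then only increases when the indicator is replaced by a Lipschitz function lying above it, and it only increases when the larger mass is replaced by the smaller one in the denominator. In particular, the difference between the two masses never has to be estimated. This is the content of Lemma~\ref{lm:key}.

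\paragraph{Related work.} The original proof of \eqref{eq:main} \citep[Section 7]{JMSW} has three stages. It passes from the Wasserstein distance to the Prokhorov distance, proves a stability result for the latter by following neighborhoods of arbitrary sets, and passes back. The first and last stages are the comparison theorem in \citet{GS}. We do not use the Prokhorov distance. We do keep two ideas from that proof, namely ordering the two masses, and using the Bishop-Gromov condition to control a ball and a thin annulus around it.

The other results have separate proofs in \citet{JMSW}, except for those on MS, which we deduce just as they do. Lipschitz kernels are treated there by duality together with an estimate for the difference of the normalizing constants. GT requires, in addition to \eqref{eq:main}, two matrix inequalities, two auxiliary covariation matrices, and two stability theorems of \citet{DMM}. We replace all of this material on GT by Lemma~\ref{lm:euclid}(2). That lemma is a consequence of the inequality of \citet{Gel}, and we include the standard coupling proof.

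The closest later work we know of is by \citet{Tin}. He proves a square root estimate for local truncations in Euclidean space, under different regularity hypotheses which are imposed on only one of the measures. His argument restricts an optimal transport plan to the ball, bounds the mass lost in doing so, and compares the two local truncations through the normalized marginals of the restricted plan. Our proof of \eqref{eq:main} needs neither a transport plan nor intermediate measures. On the optimality of the square root, see \citet[Remark 5.14]{ET}. Multiplying a test function by a Lipschitz weight is a familiar step in the study of Bayesian posteriors \citep{Spr,CL}, and bounding an indicator by a Lipschitz function is the classical device behind the portmanteau theorem \citep{Bil}. Our contribution is the way these ingredients are combined.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:instances} defines the transforms. The stability theorems are stated in Section~\ref{sec:stability}, where \eqref{eq:main} appears as Theorem~\ref{thm:main}. Section~\ref{sec:proofs} contains their proofs. The complete proof of \eqref{eq:main} consists of Lemma~\ref{lm:key} and the proof of Theorem~\ref{thm:main} given there.

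\section{Preliminaries}\label{sec:prelim}

\subsection{Metric spaces and probability measures}

Throughout, $(X,d_X)$ is a compact metric space, and $D>0$ satisfies $\diam(X)\le D$. We write $B_r(x)$ for the closed ball of radius $r$ around $x$, and $\mathcal{P}(X)$ for the set of Borel probability measures on $X$. If $\alpha\in\mathcal{P}(X)$ and $k\ge0$ is a bounded Borel function with $\int k\,d\alpha>0$, we set
\[
\alpha^k(dy)\coloneqq\frac{k(y)\,\alpha(dy)}{\int k\,d\alpha}.
\]
Subsets of $\R^m$ carry the Euclidean distance. The mean and the covariance matrix of a probability measure $\mu$ on $\R^m$ are denoted by $\mean(\mu)$ and $\Sigma_\mu$. The Gaussian measure with mean $x$ and (possibly singular) covariance $\Sigma$ is $\mathcal{N}(x,\Sigma)$.

\subsection{Optimal transport}

For $p\in[1,\infty]$, the \emph{$\ell^p$-Wasserstein distance} $\dW{p}(\mu,\nu)$ is the infimum of the $L^p$-norm of the distance between $Y$ and $Z$, over all \emph{couplings}, that is, pairs of random variables $(Y,Z)$ with $Y\sim\mu$ and $Z\sim\nu$. It is a metric on the measures with finite $p$th moment, and it is non-decreasing in $p$. For $\mu,\nu\in\mathcal{P}(X)$, Kantorovich duality \citep[Remark 6.5]{Vil} reads
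\begin{equation}\label{eq:dual}
\dW{1}(\mu,\nu)=\sup\left\{\int f\,d\mu-\int f\,d\nu\ :\ f:X\to\R\text{ is 1-Lipschitz}\right\}.
\end{equation}

The next two facts are well known (cf.\ \citealp{RTG,Gel}). They are needed only for MS and GT.

\begin{lemma}[Means and covariances]\label{lm:euclid}
Let $\mu,\nu$ be probability measures on a compact set $S\subseteq\R^m$ with $\diam(S)\le\Delta$. Then:
\begin{enumerate}
\item $\norm{\mean(\mu)-\mean(\nu)}\le\dW{1}(\mu,\nu)$;
\item $\dW{2}\big(\mathcal{N}(x,\lambda\Sigma_\mu),\mathcal{N}(x,\lambda\Sigma_\nu)\big)^2\le\lambda\,\Delta\,\dW{1}(\mu,\nu)$ for all $x\in\R^m$ and $\lambda\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(Y,Z)$ be a coupling of $\mu$ and $\nu$. Then $\norm{\E Y-\E Z}\le\E\norm{Y-Z}$. Next, let $(G,H)$ be a centered Gaussian vector in $\R^{2m}$ with the same covariance matrix as $(Y,Z)$. The pair $(x+\sqrt\lambda\,G,\,x+\sqrt\lambda\,H)$ is a coupling of the two Gaussian measures, and its quadratic cost is
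\[
\lambda\,\E\norm{G-H}^2=\lambda\,\tr\,\mathrm{Cov}(Y-Z)\le\lambda\,\E\norm{Y-Z}^2\le\lambda\,\Delta\,\E\norm{Y-Z}.
\]
Both claims follow by taking the infimum over $(Y,Z)$.
\end{proof}

\section{Instances of the Wasserstein Transform}\label{sec:instances}

The following constructions are those of \citet[Sections 3 and 4.5]{JMSW}.

\paragraph{Kernel localization.} Let $K:X\times X\to[0,\infty)$ be a bounded Borel function with $\int K(x,y)\,\alpha(dy)>0$ for all $x$. The localization of $\alpha$ at $x$ and the \emph{WT distance} are
\[
m^K_\alpha(x)\coloneqq\alpha^{K(x,\cdot)},\qquad d^K_\alpha(x,x')\coloneqq\dW{1}\big(m^K_\alpha(x),m^K_\alpha(x')\big).
\]

\paragraph{Local truncation.} This is the case in which $\alpha$ has full support and $K(x,\cdot)$ is the indicator function of $B_\eps(x)$, for some $\eps>0$. We then write $\me_\alpha(x)$ and $d^{(\eps)}_\alpha$.

\paragraph{Mean shift.} For $X\subseteq\R^m$, one step of MS moves $x$ to $\mean(m^K_\alpha(x))$.

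\paragraph{The Gaussian Transform.} For $X\subseteq\R^m$ and $\lambda\ge0$, let $\Sigma$ and $\Sigma'$ be the covariance matrices of $m^K_\alpha(x)$ and $m^K_\alpha(x')$. The \emph{GT distance} is
\[
d^{(K,\lambda)}_\alpha(x,x')\coloneqq\dW{2}\big(\mathcal{N}(x,\lambda\Sigma),\mathcal{N}(x',\lambda\Sigma')\big),
\]
and for local truncation it is written $d^{(\eps,\lambda)}_\alpha$. By \citet{GiS}, its square equals $\norm{x-x'}^2+\lambda\,\tr\big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big)$. This equivalent form is also used in \citet{JMSW}; our proofs do not need it.

\section{Stability theorems}\label{sec:stability}

\subsection{WT under kernel localization}

\paragraph{Positive Lipschitz kernels.} We say that $K$ is an \emph{$(L,M,N)$-kernel} if $0<N\le K\le M$ and $K(x,\cdot)$ is $L$-Lipschitz for every $x\in X$.

\begin{example}\label{ex:kernels}
Let $\mathcal{K}:[0,\infty)\to(0,\infty)$ be $L_0$-Lipschitz. Then $\mathcal{K}(d_X(x,y))$ is an $(L_0,M,N)$-kernel, where $M$ and $N$ are its maximum and minimum on the compact space $X\times X$. Likewise $\mathcal{K}(d_X(x,y)^2/\eps^2)$ is a $(2L_0D/\eps^2,M,N)$-kernel, with its own extreme values $M$ and $N$, because $|d_X(x,y)^2-d_X(x,z)^2|\le2D\,d_X(y,z)$. These two families contain all the positive Lipschitz kernels and all the smooth kernels of \citet{JMSW}.
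\end{example}

\begin{theorem}[Stability of kernel localization]\label{thm:lip}
For every $(L,M,N)$-kernel $K$ and all $\alpha,\beta\in\mathcal{P}(X)$,
\[
\sup_{x\in X}\dW{1}\big(m^K_\alpha(x),m^K_\beta(x)\big)\le\omega_K\coloneqq\frac{L\,\diam(X)+M}{N}\,\dW{1}(\alpha,\beta).
\]
\end{theorem}

The original statement has $2L$ in place of $L$.

\paragraph{Local truncation.} Here the regularity which the kernel lacks is required of the measures.

\begin{definition}[Bishop-Gromov condition]\label{def:bg}
For $\Lambda>0$, let $\BG$ be the set of fully supported $\alpha\in\mathcal{P}(X)$ such that $\alpha(B_{r_1}(x))\le(r_1/r_2)^\Lambda\,\alpha(B_{r_2}(x))$ whenever $x\in X$ and $r_1\ge r_2>0$.
\end{definition}

For $\eps>0$ and $t\ge0$, put
\[
\psi_{\Lambda,D}(\eps)\coloneqq\min\big(1,(\eps/D)^\Lambda\big),\qquad
\Ph(t)\coloneqq\frac{t}{\psi_{\Lambda,D}(\eps)}+\Big(1+\frac t\eps\Big)^\Lambda-1.
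\]

\begin{theorem}[Stability of local truncations]\label{thm:main}
For all $\Lambda,\eps>0$ and all $\alpha,\beta\in\BG$,
\[
\sup_{x\in X}\dW{1}\big(\me_\alpha(x),\me_\beta(x)\big)\le\omega_\eps\coloneqq(1+2\eps)\,\Ph\Big(\sqrt{\dW{1}(\alpha,\beta)}\Big).
\]
\end{theorem}

In the three statements below, a bound involving $\omega_K$ is asserted under the hypotheses of Theorem~\ref{thm:lip}, and a bound involving $\omega_\eps$ under those of Theorem~\ref{thm:main}. The symbol $\norm{\cdot}_\infty$ is the supremum norm on $X\times X$.

\begin{corollary}[Stability of the WT distance]\label{cor:wt}
We have $\big\|d^K_\alpha-d^K_\beta\big\|_\infty\le2\omega_K$ and $\big\|d^{(\eps)}_\alpha-d^{(\eps)}_\beta\big\|_\infty\le2\omega_\eps$.
\end{corollary}

\subsection{Mean shift}

\begin{theorem}[Stability of MS]\label{thm:ms}
If $X\subseteq\R^m$, then for every $x\in X$,
\[
\big\|\mean(m^K_\alpha(x))-\mean(m^K_\beta(x))\big\|\le\omega_K,\qquad
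\big\|\mean(\me_\alpha(x))-\mean(\me_\beta(x))\big\|\le\omega_\eps.
\]
\end{theorem}

\subsection{Gaussian Transform}

\begin{theorem}[Stability of GT]\label{thm:gt}
If $X\subseteq\R^m$ and $\lambda\ge0$, then
\[
\big\|d^{(K,\lambda)}_\alpha-d^{(K,\lambda)}_\beta\big\|_\infty\le2\sqrt{\lambda D\,\omega_K},\qquad
\big\|d^{(\eps,\lambda)}_\alpha-d^{(\eps,\lambda)}_\beta\big\|_\infty\le2\sqrt{2\lambda\eps\,\omega_\eps}.
\]
\end{theorem}

\begin{remark}[Comparison with the original bounds]
For smooth kernels, \citet{JMSW} obtain the bound $2\sqrt{m\lambda C\,\dW{1}(\alpha,\beta)}$ for some $C=C(\mathcal{K},\eps,D,X)$. This follows from the first estimate and Example~\ref{ex:kernels}.

For local truncation, they assume in addition that $\alpha$ and $\beta$ are at most $c$ times Lebesgue measure, and obtain the bound
\[
2\sqrt{m\,\lambda\,\Psi\big(\dW{\infty}(\alpha,\beta)\big)},\qquad\text{where }\Psi(s)=\Upsilon(s)+2\eps(1+2\eps)\,\Ph(\sqrt s)
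\]
and $\Upsilon$ is a non-negative function depending on $c,m,\Lambda,D,\eps$. Since $\Ph$ is increasing and $\dW{1}\le\dW{\infty}$, we have $2\eps\,\omega_\eps\le\Psi(\dW{\infty}(\alpha,\beta))$. Hence the second estimate implies theirs. It also applies to singular measures, such as normalized length on a segment in the plane.
\end{remark}

\section{Relegated proofs}\label{sec:proofs}

Everything rests on the following lemma.

\begin{lemma}[Weights with a Lipschitz majorant]\label{lm:key}
Let $0\le k\le h\le M$ be functions on $X$, with $k$ Borel and $h$ $L$-Lipschitz, and suppose that $S\coloneqq\{k>0\}$ has diameter at most $\Delta$. Let $\alpha,\beta\in\mathcal{P}(X)$, put $a\coloneqq\int k\,d\alpha$ and $b\coloneqq\int k\,d\beta$, and assume $a\ge b>0$. Then
\[
\dW{1}(\alpha^k,\beta^k)\le\frac Ra,\qquad\text{where }R\coloneqq(M+\Delta L)\,\dW{1}(\alpha,\beta)+\Delta\int(h-k)\,d\beta.
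\]
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, we must show that $\int f\,d\alpha^k-\int f\,d\beta^k\le R/a$ for every 1-Lipschitz $f$. We may assume that $0\le f\le\Delta$: subtract $\inf_Sf$, and then truncate to $[0,\Delta]$, which changes nothing on $S$. The product $fh$ is then $(M+\Delta L)$-Lipschitz, so
\[
\int fk\,d\alpha\ \le\ \int fh\,d\alpha\ \le\ \int fh\,d\beta+(M+\Delta L)\,\dW{1}(\alpha,\beta)\ \le\ \int fk\,d\beta+R.
\]
Divide by $a$, and note that $\frac1a\int fk\,d\beta\le\frac1b\int fk\,d\beta=\int f\,d\beta^k$ because $f\ge0$.
\end{proof}

The statements of Theorems~\ref{thm:lip} and~\ref{thm:main} are symmetric in $\alpha$ and $\beta$. Thus, for each fixed $x\in X$, we are free to assume $a\ge b$.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Apply Lemma~\ref{lm:key} with $k=h=K(x,\cdot)$ and $\Delta=\diam(X)$, and use $a\ge N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
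Let $B\coloneqq B_\eps(x)$ and $t\coloneqq\sqrt{\dW{1}(\alpha,\beta)}$. If $t=0$ then $\alpha=\beta$. If $t>1$ then $\Ph(t)\ge t>1$, while any two probability measures on $B$ are at distance at most $2\eps$. So let $0<t\le1$.

Let $k$ be the indicator function of $B$, and let $h(y)\coloneqq\max\big(0,1-d_X(y,B)/t\big)$. The function $h$ is $(1/t)$-Lipschitz, equals $1$ on $B$, and vanishes outside $B_{\eps+t}(x)$. Since $B_D(x)=X$, the Bishop-Gromov condition gives
\[
a=\alpha(B)\ge\psi_{\Lambda,D}(\eps),\qquad
\int(h-k)\,d\beta\le\beta(B_{\eps+t}(x))-b\le b\Big[\Big(1+\frac t\eps\Big)^\Lambda-1\Big].
\]
Lemma~\ref{lm:key}, with $M=1$, $L=1/t$ and $\Delta=2\eps$, and the inequality $b\le a$ now yield
\[
\dW{1}\big(\me_\alpha(x),\me_\beta(x)\big)\le(t+2\eps)\,\frac{t}{\psi_{\Lambda,D}(\eps)}+2\eps\Big[\Big(1+\frac t\eps\Big)^\Lambda-1\Big]\le(1+2\eps)\,\Ph(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wt}]
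Every metric $\rho$ satisfies
\begin{equation}\label{eq:quad}
|\rho(u,u')-\rho(v,v')|\le\rho(u,v)+\rho(u',v').
\end{equation}
Take $\rho=\dW{1}$, let $u,u'$ be the localizations of $\alpha$ at $x,x'$, and let $v,v'$ be those of $\beta$. Theorem~\ref{thm:lip} or Theorem~\ref{thm:main} bounds both terms on the right.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
Combine Lemma~\ref{lm:euclid}(1) with Theorems~\ref{thm:lip} and~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gt}]
Apply Lemma~\ref{lm:euclid}(2) to the localizations of $\alpha$ and $\beta$ at $x$, with $(S,\Delta)=(X,D)$ for the kernel $K$ and $(S,\Delta)=(B_\eps(x),2\eps)$ for local truncation. By Theorems~\ref{thm:lip} and~\ref{thm:main}, the two Gaussian measures attached to $x$ are at $\dW{2}$-distance at most $\sqrt{\lambda D\,\omega_K}$, respectively $\sqrt{2\lambda\eps\,\omega_\eps}$. The same holds at $x'$, and \eqref{eq:quad} with $\rho=\dW{2}$ finishes the proof.
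\end{proof}

All the proofs are now complete. We end by noting that even the duality formula \eqref{eq:dual} is only a convenience.

\begin{remark}[Lemma~\ref{lm:key} without duality]
Let $\pi$ be the law of a coupling of $\alpha$ and $\beta$. The measure $\sigma\coloneqq a^{-1}\min(k(y),k(z))\,\pi(dy\times dz)$ has marginals $\sigma_1\le\alpha^k$ and $\sigma_2\le\beta^k$, since $a\ge b$. The remainders $\alpha^k-\sigma_1$ and $\beta^k-\sigma_2$ are concentrated on $S$, and both have mass
\[
q=\frac1a\int\big(k(y)-k(z)\big)_+\,d\pi\le\frac1a\int\big(L\,d_X(y,z)+(h-k)(z)\big)\,d\pi.
\]
Add to $\sigma$ the product of the remainders divided by $q$, or nothing if $q=0$. The result has marginals $\alpha^k$ and $\beta^k$, and its cost is at most $\frac Ma\int d_X\,d\pi+\Delta q$. Taking the infimum over $\pi$ gives Lemma~\ref{lm:key} again. This variant is closer to the argument of \citet{Tin}, and the completion by a product measure is standard \citep[cf.][Theorem 6.15]{Vil}.
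\end{remark}

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{Bil}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[Cvetkovi\'c and Lie(2025)]{CL}
N.~Cvetkovi\'c and H.~C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.

\bibitem[D\'iaz Mart\'inez et~al.(2020)]{DMM}
D.~H. D\'iaz Mart\'inez, F.~M\'emoli, and W.~Mio. The shape of data and probability measures. \emph{Applied and Computational Harmonic Analysis}, 48, 2020. arXiv:1509.04632.

\bibitem[Ennes and Tinarrage(2023)]{ET}
H.~Ennes and R.~Tinarrage. LieDetect: Detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086, 2023.

\bibitem[Gelbrich(1990)]{Gel}
M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten}, 147:185--203, 1990.

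\bibitem[Gibbs and Su(2002)]{GS}
A.~L. Gibbs and F.~E. Su. On choosing and bounding probability metrics. \emph{International Statistical Review}, 70:419--435, 2002.

\bibitem[Givens and Shortt(1984)]{GiS}
C.~R. Givens and R.~M. Shortt. A class of Wasserstein metrics for probability distributions. \emph{Michigan Mathematical Journal}, 31:231--240, 1984.

\bibitem[Jin et~al.(2018)]{JMSW}
K.~Jin, F.~M\'emoli, Z.~Smith, and Z.~Wan. The Wasserstein Transform. arXiv:1810.07793, first posted in 2018. References are to the expanded four-author version.

\bibitem[Jin et~al.(2020)]{JMW}
K.~Jin, F.~M\'emoli, and Z.~Wan. The Gaussian Transform. arXiv:2006.11698, 2020.

\bibitem[M\'emoli et~al.(2019)]{MSW}
F.~M\'emoli, Z.~Smith, and Z.~Wan. The Wasserstein Transform. In \emph{Proceedings of the 36th International Conference on Machine Learning}, PMLR 97, 2019.

\bibitem[Rubner et~al.(1998)]{RTG}
Y.~Rubner, C.~Tomasi, and L.~J. Guibas. A metric for distributions with applications to image databases. In \emph{Sixth International Conference on Computer Vision}, pages 59--66, 1998.

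\bibitem[Sprungk(2020)]{Spr}
B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems}, 36, 2020. arXiv:1906.07120.

\bibitem[Tinarrage(2023)]{Tin}
R.~Tinarrage. Recovering the homology of immersed manifolds. \emph{Discrete \& Computational Geometry}, 69, 2023. arXiv:1912.03033.

\bibitem[Villani(2009)]{Vil}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
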